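\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{{#1},{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OT}{\mathcal{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\KA}{K_{\mathrm{A}}}
\newcommand{\KD}{K_{\mathrm{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\idn}[1]{\llbracket #1 \rrbracket}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
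\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Identifiability Thresholds for Sparse \\ Optimal Transport Costs under Fixed Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse optimal transport (OT) seeks to recover an unknown cost matrix from solutions of the OT problem. Gonz\'alez-Sanz, Groppe and Munk proposed to exploit sparsity, meaning that all but $s$ entries of the cost equal a known baseline. They left open when OT plans have the restricted eigenvalue property on which their recovery guarantee rests. We determine how many observations sparsity can save for $N\times N$ costs when the marginals are chosen in advance and must identify every $s$-sparse cost. Given total costs and OT plans, of order $N\sqrt{s}$ observations are necessary and sufficient, although $2s$ linear measurements would suffice. Given total costs alone, the optimal number is $N\sqrt{2s}+O(N)$, provided that $\sqrt{2s}+1\le N/2$. If the exceptional entries are known to lie below the baseline, the optimal number for total costs and plans has three regimes. Up to a factor of order $\log N$, it equals $s^2$ for $s\le N^{1/2}$, then $N^{3/4}s^{1/2}$ for $N^{1/2}\le s\le N^{3/2}$, and $s$ beyond. Finally, the restricted eigenvalue property, with a parameter depending on $N$ and $s$, can be ensured for all $s$-sparse costs with $O(N\sqrt{s}\log N)$ observations, but not with fewer than $N\sqrt{s}/4$.
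\end{abstract}

\section{Introduction}

Trade flows, migration and the matching of workers to firms are commonly modeled as the cheapest way to turn one distribution into another. In such applications the outcome is visible, while the cost that produced it is the quantity of interest. On a ground space with $N$ points this cost has $N^2$ entries, and each observation amounts to an entire market. It is therefore natural to look for structural assumptions under which few observations are enough.

To fix notation, let $N\ge2$, write $\idn{N}\defeq\{1,\dots,N\}$ and let $\Delta_N$ be the set of probability vectors in $\R^N$. For marginals $\mu,\nu\in\Delta_N$, let $\Pi(\mu,\nu)$ be the polytope of nonnegative matrices with row sums $\mu$ and column sums $\nu$. The \emph{total cost} of the optimal transport (OT) problem with cost matrix $c\in\R^{N\times N}$ is
\begin{equation*}
	\OT_c(\mu,\nu)\defeq\min_{\pi\in\Pi(\mu,\nu)}\inner{c}{\pi}\,,
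\end{equation*}
and the minimizers are the \emph{OT plans}. Recovering $c$ from such data is known as inverse OT \cite{SW}. Much of the literature concerns entropic regularization, under which plans charge every pair of points of positive mass. See \cite{CDGS,APP} for sparse parametrizations of the cost and \cite{BLS} for several observations. Identifiability without regularization is studied in \cite{GGMcont,PPT} for continuous marginals.

On finite spaces, Gonz\'alez-Sanz, Groppe and Munk \cite{GGM} characterize when a given collection of observations determines $c$. They also introduce a notion of sparsity suited to OT. For a known \emph{baseline} $b_0\in\R$, the set of \emph{exceptional entries} $S(c)\defeq\{(i,j):c_{i,j}\ne b_0\}$ is assumed to be small. They obtain an error bound for a LASSO estimator under a restricted eigenvalue property (REP) of the observed plans, and leave open which plans have this property \cite[Section~3.1]{GGM}. In their one example every exceptional entry is observed directly, which takes $N^2$ observations if $S(c)$ is unknown.

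The goal of this work is to find out how far the number $N^2$ can be reduced. For an integer $1\le s\le N^2$ we consider the classes
\begin{equation*}
	\calC_s\defeq\{c:\abs{S(c)}\le s\}\,,\qquad
	\calC_s^+\defeq\{c\in\calC_s:c\ge b_0\}\,,\qquad
	\calC_s^-\defeq\{c\in\calC_s:c\le b_0\}\,.
\end{equation*}
The class $\calC_s^+$ describes a few tolls. The class $\calC_s^-$ describes a few shortcuts, as for a distance truncated at $b_0$. A \emph{design} is a list of $K$ pairs of marginals $(\mu^{(k)},\nu^{(k)})$, $k\in\idn{K}$. It may depend on the class, but it is fixed before anything is observed. For every $k$ we observe one or both of
\begin{enumerate}[(i)]
	\item\label{obs:total} the total cost $\OT_c(\mu^{(k)},\nu^{(k)})$, and
	\item\label{obs:plan} an OT plan between $\mu^{(k)}$ and $\nu^{(k)}$.
\end{enumerate}
As in \cite{GGM}, Scenario~A refers to observing \ref{obs:total} and Scenario~D to observing \ref{obs:total} and \ref{obs:plan}. A design \emph{identifies} a class $\calC$ in Scenario~A if no two members of $\calC$ have the same $K$ total costs. It identifies $\calC$ in Scenario~D if no two members have the same total cost and a common OT plan for every $k$. Let $\KA(\calC)$ and $\KD(\calC)$ be the smallest sizes of such designs. The Dirac marginals $(\delta_i,\delta_j)$ show that
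\begin{equation}\label{eq:trivial}
	\KD(\calC)\le\KA(\calC)\le N^2\,.
\end{equation}

It is useful to compare this with compressed sensing, where $2s$ linear measurements determine an $s$-sparse vector \cite{FR}. Sparse weighted graphs can likewise be reconstructed from nearly $s$ non-adaptive additive queries \cite{BM}, and losses caused by a prescribed block structure of linear measurements are studied in \cite{BBW}. A total cost is also a linear measurement $\inner{c}{\pi}$. However, only the marginals of $\pi$ can be prescribed, while $\pi$ itself is selected by the unknown $c$. It avoids expensive entries, and it neglects cheap entries when cheaper ones are available. To the best of our knowledge, no lower bound beyond a count of parameters was known for the classes above.

\subsection{Summary of main results}

The main finding is that the dependence of the plans on the cost changes the number of observations by polynomial factors, and that these factors depend on the sign of the exceptional entries. Table~\ref{tab:summary} gives an overview.

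\paragraph{Arbitrary exceptional entries} For $\calC_s$ and $\calC_s^+$, both $\KA$ and $\KD$ are of order $N\sqrt s$. If $\sqrt{2s}+1\le N/2$, we also obtain the leading constant in Scenario~A (Theorem~\ref{thm:general}):
\begin{equation*}
	N(\sqrt{2s}-1)<\KA(\calC_s^+)\le\KA(\calC_s)<N(\sqrt{2s}+2)\,.
\end{equation*}

\paragraph{Exceptional entries below the baseline} Define
\begin{equation*}
	\psi(N,s)\defeq\begin{cases}
		s^2 & \text{if } s\le N^{1/2},\\
		N^{3/4}s^{1/2} & \text{if } N^{1/2}\le s\le N^{3/2},\\
		s & \text{if } s\ge N^{3/2}.
	\end{cases}
\end{equation*}
Theorems~\ref{thm:lower} and~\ref{thm:upperD} show that, with an absolute constant $C$,
\begin{equation*}
	\tfrac1{400}\,\psi(N,s)\le\KD(\calC_s^-)\le C\,\psi(N,s)\log N\qquad\text{for all } 1\le s\le N^2\,.
\end{equation*}
For $s\le N^{1/2}$ the same bounds hold in Scenario~A. For larger $s$ our upper bound in Scenario~A is $C(Ns)^{2/3}\log N$ (Theorem~\ref{thm:upperA}), and a gap remains.

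\paragraph{Restricted eigenvalues} Below the lower bounds for $\KD$, every design violates the REP for some cost in the class, whichever OT plans are observed. Conversely, one design of size $O(N\sqrt s\log(eN/\sqrt s))$ has the REP for all costs in $\calC_s$, with a parameter depending on $N$ and $s$ (Theorem~\ref{thm:rep}).

\begin{table}[ht]
	\centering
	\renewcommand{\arraystretch}{1.25}
	\begin{tabular}{l|c c}
		Class & Total costs (A) & Total costs and plans (D)\\\hline
		$\calC_s$ and $\calC_s^+$ & $\Theta(N\sqrt s)$ & $\Theta(N\sqrt s)$\\
		$\calC_s^-$, $s\le N^{1/2}$ & $s^2$ & $s^2$\\
		$\calC_s^-$, $N^{1/2}\le s\le N^{3/2}$ & $N^{3/4}s^{1/2}$ to $(Ns)^{2/3}$ & $N^{3/4}s^{1/2}$\\
		$\calC_s^-$, $s\ge N^{3/2}$ & $s$ to $(Ns)^{2/3}$ & $s$
	\end{tabular}
	\caption{Size of the smallest identifying design. In the last three rows, constants and a factor $\log N$ in the upper bounds are omitted.}\label{tab:summary}
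\end{table}

\subsection{Organization of the Work}

Section~\ref{sec:prelim} contains one criterion for non-identifiability and one for identifiability. Section~\ref{sec:general} treats $\calC_s$ and $\calC_s^+$. The lower bound for $\calC_s^-$ is proved in Section~\ref{sec:lower}, and the upper bounds for Scenarios~A and~D in Sections~\ref{sec:upperA} and~\ref{sec:upperD}. Section~\ref{sec:stat} turns to estimation. The classical tools that we borrow are credited where they are used.

\section{Main Results. Identifiability of Sparse Cost Matrices}

Subtracting $b_0$ from all entries of $c$ lowers every total cost by $b_0$ and leaves the OT plans unchanged. We therefore assume from now on that $b_0=0$, so that $S(c)=\supp c$. The letter $C$ denotes absolute constants and $\log$ is the natural logarithm.

\subsection{Notation and Preliminary Results}\label{sec:prelim}

A \emph{line} is a row or a column. For a set $S$ of entries, $\R^S$ is the space of matrices supported in $S$, and $e^{i,j}$ is the unit matrix at $(i,j)$. A plan \emph{meets} $S$ if it is positive at some entry of $S$. We write $\mu(I)\defeq\sum_{i\in I}\mu_i$, similarly for matrices, and
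\begin{equation*}
	m^{(k)}\defeq\mu^{(k)}+\nu^{(k)}\,.
\end{equation*}
Suppose that a plan is positive at $(i,j)$ and $(i',j')$, where $i\ne i'$ and $j\ne j'$. The \emph{swap} of these entries moves a small mass $\eps>0$ from each of them to $(i,j')$ and $(i',j)$. It preserves the marginals and changes the cost by $\eps(c_{i,j'}+c_{i',j}-c_{i,j}-c_{i',j'})$.

Given a design, we call two different cost matrices \emph{twins} if they have the same support and, for every $k$, the same total cost and the same set of OT plans. Thus twins cannot be told apart even if the entire optimal faces are observed.

\begin{lemma}[Rarely used entries]\label{lem:twins}
	Let $S$ be a set of entries, $\bar c$ a matrix vanishing on $S$, and $U$ one of the cubes $(0,1)^S$ and $(-1,0)^S$. Let $\calK\subseteq\idn{K}$ with $\abs{\calK}<\abs{S}$. Suppose that for $x\in U$ and $k\notin\calK$, no OT plan for the cost $\bar c+x$ and the $k$-th marginals meets $S$. Then $\bar c+U$ contains twins. In particular, every design with $K<s$ has twins in $\calC_s^+$ and in $\calC_s^-$.
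\end{lemma}
\begin{proof}
	Consider the finitely many affine functions $x\mapsto\inner{\bar c+x}{u-v}$ on $\R^S$, where $u,v$ are extreme points of the same polytope $\Pi(\mu^{(k)},\nu^{(k)})$. Choose $x\in U$ at which only the identically zero ones vanish. Near $x$ all signs are constant, and hence so are the sets of OT plans. Fix OT plans $\pi^{(k)}$ for $\bar c+x$. As $\abs{\calK}<\abs{S}$, some $z\in\R^S\setminus\{0\}$ satisfies $\inner{z}{\pi^{(k)}}=0$ for all $k\in\calK$. For $k\notin\calK$ this equation holds by assumption. So $\bar c+x$ and $\bar c+x+\eps z$ are twins for small $\eps>0$. For the last claim take $\bar c=0$, $\abs{S}=s$ and $\calK=\idn{K}$.
\end{proof}

Our designs will have prescribed supports and generic weights. Fix nonempty sets $R_k,R'_k\subseteq\idn{N}$ for $k\in\idn{K}$. Let $\calA_k$ be the affine space of pairs of real vectors, each with sum one, that are supported in $R_k$ and $R'_k$, respectively. Put $\calA\defeq\prod_k\calA_k$. Part~a) of the next lemma adapts the relation between generic rank and matchings \cite{Edmonds}. Part~b) is a dimension count of the kind used in phase retrieval \cite{BCE}.

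\begin{lemma}[Generic designs]\label{lem:generic}
	Every design in $\calA$ outside a Lebesgue null set has the following properties.
	\begin{enumerate}[a)]
		\item Let $\calK\subseteq\idn{K}$, and let $u^{(k)}$ be an extreme point of $\Pi(\mu^{(k)},\nu^{(k)})$ for $k\in\calK$. Let $G$ be a set of entries such that every $E\subseteq G$ is met by $u^{(k)}$ for at least $\abs{E}$ indices $k\in\calK$. If $x\in\R^G$ and $\inner{x}{u^{(k)}}=0$ for all $k\in\calK$, then $x=0$.
		\item Let $c,c'\in\calC_s$ have the same total costs. Call $k$ \emph{revealing} if there is an entry $e$ with $c_e\ne c'_e$ such that each of $c$ and $c'$ has an OT plan for the $k$-th marginals that is positive at $e$. Then at most $2s$ indices are revealing.
	\end{enumerate}
\end{lemma}
\begin{proof}
	View $R_k\times R'_k$ as a complete bipartite graph. For a spanning tree $T$ and $(\mu,\nu)\in\calA_k$ there is a unique $u_T(\mu,\nu)\in\R^T$ with row sums $\mu$ and column sums $\nu$. It is affine in $(\mu,\nu)$, and
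	\begin{equation}\label{eq:tree}
		u_T(\delta_i,\delta_j)=e^{i,j}\qquad\text{for }(i,j)\in T\,.
	\end{equation}
	The support of an extreme point of $\Pi(\mu,\nu)$ is a forest, so every extreme point has the form $u_T(\mu,\nu)$.

	a) By Hall's marriage theorem there is an injection $e\mapsto k(e)$ from $G$ to $\calK$ with $u^{(k(e))}_e>0$. Let $T_e\ni e$ be a tree representing $u^{(k(e))}$. It suffices that
	\begin{equation*}
		\det\bigl[u_{T_e}(\mu^{(k(e))},\nu^{(k(e))})_{e'}\bigr]_{e,e'\in G}\ne0\,.
	\end{equation*}
	This determinant is a polynomial on $\calA$, and it takes the value one by \eqref{eq:tree}. There are finitely many choices of $G$, the injection and the trees, so we exclude finitely many null sets.

	b) Fix sets $S,S'$ of $s$ entries each and $2s+1$ indices $k$. For each of these indices fix trees $T_k,T'_k$ and an entry $e_k\in T_k\cap T'_k$. Let $Y\subseteq\calA\times\R^S\times\R^{S'}$ be the semialgebraic set on which
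	\begin{equation*}
		c_{e_k}\ne c'_{e_k}\qquad\text{and}\qquad\inner{c}{u_{T_k}(\mu^{(k)},\nu^{(k)})}=\inner{c'}{u_{T'_k}(\mu^{(k)},\nu^{(k)})}
	\end{equation*}
	for all these $k$. For fixed $(c,c')$ with $c_{e_k}\neq c'_{e_k}$, the equation is affine on $\calA_k$, and by \eqref{eq:tree} it does not hold identically. So every fiber of $Y$ over $\R^S\times\R^{S'}$ has codimension at least $2s+1$ in $\calA$. Hence $\dim Y<\dim\calA$, and the projection of $Y$ to $\calA$ is a null set (see \cite{BCR} for semialgebraic dimension). If some OT plan is positive at $e$, then so is some optimal extreme point. Therefore every design violating b) lies in one of these finitely many projections.
\end{proof}

We call designs with properties a) and b) \emph{generic}. A \emph{line probe} for row $i$ is a pair $(\delta_i,\nu)$ with $\nu>0$. Its only transport plan is $\delta_i\otimes\nu$, whose support is row $i$. Line probes for columns are defined symmetrically.

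\subsection{Identifiability with Entries Above the Baseline}\label{sec:general}

We begin with the two classes that allow expensive entries.

\begin{theorem}\label{thm:general}
	Let $1\le s\le N^2$ and let $\calC$ be $\calC_s$ or $\calC_s^+$.
	\begin{enumerate}[a)]
		\item Every design with $K<N\sqrt s/4$ has twins in $\calC_s^+$. Hence $\KD(\calC)\ge N\sqrt s/4$.
		\item If $\sqrt{2s}+1\le N/2$, then $\KA(\calC)>N(\sqrt{2s}-1)$.
		\item It holds that $\KA(\calC)<N(\sqrt{2s}+2)$.
	\end{enumerate}
\end{theorem}

For the lower bounds we place the exceptional entries in a square block that most observations can avoid. We find this block with the Erd\H{o}s--Ko--Rado theorem \cite{EKR}: for $a\le N/2$, a family of pairwise intersecting $a$-subsets of $\idn{N}$ contains at most the fraction $a/N$ of all $a$-subsets. Its use for sets that carry most of a weight goes back to \cite{Liggett}.

\begin{lemma}\label{lem:block}
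	For every design and every integer $1\le a\le N/2$, there are $I\subseteq\idn{N}$ with $\abs{I}=a$ and $\calK\subseteq\idn{K}$ with $\abs{\calK}\le Ka/N$ such that the following holds. If $c\ge0$ is supported in $I\times I$ and $k\notin\calK$, then the $k$-th total cost is zero and no OT plan for the $k$-th marginals meets $\supp c$.
\end{lemma}
\begin{proof}
	Since $m^{(k)}$ has total mass two, the $a$-sets $I$ with $m^{(k)}(I)>1$ intersect pairwise. Averaging over $I$, we find one for which $\calK\defeq\{k:m^{(k)}(I)>1\}$ has at most $Ka/N$ elements. For $k\notin\calK$, let $\pi\in\Pi(\mu^{(k)},\nu^{(k)})$ minimize $\pi(I\times I)$. Then
	\begin{equation*}
		\pi(I^c\times I^c)=1-m^{(k)}(I)+\pi(I\times I)\ge\pi(I\times I)\,.
	\end{equation*}
	If the right-hand side were positive, a swap would decrease it. So $\pi$ vanishes on $I\times I$, which gives both claims.
\end{proof}

The topological step in part~b) below is a form of the van Kampen--Flores theorem, see \cite[Chapter~5]{Mat}. The design in part~c) is modeled on product codes \cite{Elias}, with different checks on different lines.

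\begin{proof}[Proof of Theorem~\ref{thm:general}]
	a) Let $a\defeq\lceil\sqrt s\rceil\le2\sqrt s$. If $a>N/2$, then $K<N\sqrt s/4<s$ and Lemma~\ref{lem:twins} applies. Otherwise Lemma~\ref{lem:block} gives $I$ and $\calK$ with $\abs{\calK}<s$. Apply Lemma~\ref{lem:twins} with $\bar c=0$, a set $S\subseteq I\times I$ of size $s$, and $U=(0,1)^S$.

	b) Suppose that $K\le N(\sqrt{2s}-1)$ and let $a\defeq\lfloor\sqrt{2s}\rfloor+1\le N/2$. Lemma~\ref{lem:block} gives $I$ and $\calK$ with
	\begin{equation*}
		\abs{\calK}\le(\sqrt{2s}-1)(\sqrt{2s}+1)=2s-1\,.
	\end{equation*}
	As $a^2>2s$, we can fix $S\subseteq I\times I$ with $\abs{S}=2s+1$. The unit vectors $x\in\R^S$ with sum zero form a sphere of dimension $2s-1$. Let $z(x)\in\R^S$ be obtained by subtracting from the $2s+1$ coordinates of $x$ their median. The map $z$ is continuous, odd and nowhere zero. Its positive and negative parts $z^+(x)$ and $z^-(x)$ have at most $s$ nonzero entries each, so they are different members of $\calC_s^+$. The map
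	\begin{equation*}
		x\mapsto\bigl[\OT_{z^+(x)}(\mu^{(k)},\nu^{(k)})-\OT_{z^-(x)}(\mu^{(k)},\nu^{(k)})\bigr]_{k\in\calK}
	\end{equation*}
	is continuous and odd, with values in a space of dimension at most $2s-1$. By the Borsuk--Ulam theorem it vanishes at some $x$. For $k\notin\calK$ both total costs are zero. Hence $z^+(x)$ and $z^-(x)$ have the same $K$ total costs.

	c) Let $t\defeq\lceil\sqrt{s/2}\rceil$ and take a generic design with $t$ line probes for every line. Its size is $2Nt<N(\sqrt{2s}+2)$. Let $E$ be a set of at most $2s$ entries that occupies $p$ rows and $q$ columns. The number of plans meeting $E$ is
	\begin{equation*}
		t(p+q)\ge2t\sqrt{pq}\ge\sqrt{2s\abs{E}}\ge\abs{E}\,.
	\end{equation*}
	If $c,c'\in\calC_s$ have the same total costs, then $c-c'$ is orthogonal to all plans. Lemma~\ref{lem:generic}~a) with $G=\supp(c-c')$ gives $c=c'$.
\end{proof}

\begin{remark}[The role of optimality]
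	The lower bounds are not caused by the measurement matrices being couplings. Take $\mu_i\propto\theta^i$ and $\nu_j\propto\theta^{Nj}$ for $2s$ different values $\theta>0$. A nonzero polynomial with at most $2s$ monomials has fewer than $2s$ positive roots. Hence the $2s$ costs $\inner{c}{\mu\otimes\nu}$ of the \emph{independent} couplings determine every $c\in\calC_s$.
\end{remark}

\begin{remark}[Full information]
	Suppose that optimal dual potentials are observed as well. Then one line probe per row identifies every cost matrix \cite[Theorem~2.36]{GGM}. If $K<N$, Lemma~\ref{lem:block} with $a=1$ gives an index $i$ such that the costs $0$ and $e^{i,i}$ share their total costs, an OT plan and the potentials $(0,0)$ for every $k$. So exactly $N$ observations are needed for $\calC_s$, whatever the value of $s$.
\end{remark}

\subsection{Non-Identifiability with Entries Below the Baseline}\label{sec:lower}

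Cheap entries attract mass, so one might expect about $s$ observations to suffice for $\calC_s^-$. The next theorem rules this out when $s$ is of smaller order than $N^{3/2}$ and tends to infinity.

\begin{theorem}\label{thm:lower}
	Let $1\le s\le N^2$. Every design with $K<\psi(N,s)/400$ has twins in $\calC_s^-$. Hence $\KA(\calC_s^-)\ge\KD(\calC_s^-)\ge\psi(N,s)/400$.
\end{theorem}

The idea is to spend most of the exceptional entries on diverting mass from the remaining ones. We hide an $a\times a$ block by making about $d$ further entries in each of its lines even cheaper. We will see that this succeeds as long as $K$ is small compared with both $aN$ and $d^2/a$. Sparsity allows $d\approx s/a$, and the two bounds then agree at $a\approx s^{1/2}N^{-1/4}$. This is the origin of the exponent $3/4$.

\begin{lemma}[Screening]\label{lem:screen}
	Let $I,J\subseteq\idn{N}$ be disjoint. Let $c$ equal $-1$ on $(I\times J)\cup(J\times I)$, take values in $(-1,0)$ on $I\times I$, and vanish elsewhere. If $\mu(I)+\nu(I)\le\mu(J)+\nu(J)$, then no OT plan between $\mu$ and $\nu$ meets $I\times I$.
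\end{lemma}
\begin{proof}
	We have $\mu(I)\le\nu(J)$ or $\nu(I)\le\mu(J)$. After transposing if necessary, assume the former. Let $\pi$ be a plan with $\pi_{i,j}>0$ for some $i,j\in I$. Then $\pi(I\times J)<\mu(I)\le\nu(J)$, so $\pi_{i',j'}>0$ for some $i'\notin I$ and $j'\in J$. Here $c_{i',j'}=0$, $c_{i,j'}=-1$ and $c_{i',j}\le0$. The swap of $(i,j)$ and $(i',j')$ changes the cost by at most $\eps(-1-c_{i,j})<0$, so $\pi$ is not optimal.
\end{proof}

It remains to find one small set $J$ that outweighs $I$ in nearly all observations. For $a=1$ and vectors with entries in $\{0,1\}$, the next lemma is, up to constants, the classical lower bound $\min\{N,d^2\}$ for cover-free families, see \cite{DR} and, for a recent application to graph reconstruction, \cite{MS}. We need arbitrary weights and larger sets $I$.

\begin{lemma}[Simultaneous domination]\label{lem:dom}
	Let $a\ge1$ and $d\ge2a$ be integers with $a+d\le N$. Let $m^{(1)},\dots,m^{(K)}$ be nonnegative vectors in $\R^N$, where
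	\begin{equation}\label{eq:Ksmall}
		K<\tfrac14\min\{aN,\,d^2/a\}\,.
	\end{equation}
	Then there are disjoint $I,J\subseteq\idn{N}$ with $\abs{I}=a$ and $\abs{J}\le2d$ such that $m^{(k)}(I)>m^{(k)}(J)$ for fewer than $a^2$ indices $k$.
\end{lemma}
\begin{proof}
	For each $k$, order $\idn{N}$ by decreasing values of $m^{(k)}$, breaking ties arbitrarily. Let $Q^{(k)}_p$ consist of the first $p$ elements. For disjoint sets $I$ and $B$ define
	\begin{equation*}
		Z_k(I,B)\defeq\max_{0\le p\le N}\bigl(\abs{I\cap Q^{(k)}_p}-\abs{B\cap Q^{(k)}_p}\bigr)\ge0\,.
	\end{equation*}
	The vector $m^{(k)}$ is a nonnegative combination of the indicators of the sets $Q^{(k)}_p$. Therefore
	\begin{equation}\label{eq:dom}
		Z_k(I,B)=0\quad\Longrightarrow\quad m^{(k)}(I)\le m^{(k)}(B)\,.
	\end{equation}

	Let $(I,B)$ be a uniformly random pair of disjoint sets of sizes $a$ and $b\ge a$. Then $Z_k(I,B)$ is the maximum of a uniformly random walk with $a$ steps up and $b$ steps down. It is at most $a$, and for $1\le z\le a$ the reflection principle gives
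	\begin{equation*}
		\mathbb{P}\bigl(Z_k(I,B)\ge z\bigr)=\binom{a+b}{a-z}\Big/\binom{a+b}{a}\le\Bigl(\frac ab\Bigr)^z\,.
	\end{equation*}
	We take $b=d$, and we also apply this bound to the pair $(I,I^c)$. This yields
	\begin{equation*}
		\mathbb{E}\,Z_k(I,B)\le\frac{2a}{d}\,,\qquad\mathbb{P}\bigl(Z_k(I,I^c)\ge1\bigr)\le\frac{a}{N-a}\le\frac{2a}{N}\,.
	\end{equation*}
	Put $\calK\defeq\{k:Z_k(I,I^c)\ge1\}$. By \eqref{eq:Ksmall} and Markov's inequality, the events $\sum_kZ_k(I,B)\ge d$ and $\abs{\calK}\ge a^2$ both have probability less than $1/2$. Fix $(I,B)$ for which neither occurs.

	For $k\notin\calK$, let $B_k$ consist of the first $Z_k(I,B)$ elements of $(I\cup B)^c$ in the $k$-th order, or of all of them if there are fewer. We claim that $Z_k(I,B\cup B_k)=0$. Let $Q=Q^{(k)}_p$ for some $p$. If $\abs{B_k\cap Q}=Z_k(I,B)$, then $\abs{(B\cup B_k)\cap Q}\ge\abs{I\cap Q}$ by the definition of $Z_k(I,B)$. Otherwise $B\cup B_k$ contains all of $Q\setminus I$, and the same inequality follows from $Z_k(I,I^c)=0$. This proves the claim. The set $J\defeq B\cup\bigcup_{k\notin\calK}B_k$ is disjoint from $I$ and has at most $2d$ elements. By \eqref{eq:dom}, $m^{(k)}(I)\le m^{(k)}(J)$ for all $k\notin\calK$.
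\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
	Write $\psi=\psi(N,s)$. If $\psi\le400s$, then $K<s$ and Lemma~\ref{lem:twins} applies. So assume that $\psi>400s$, which implies $s<N^{3/2}$. We first find integers $a\ge1$ and $d\ge2a$ with
	\begin{equation}\label{eq:params}
		a+d\le N\,,\qquad5ad\le s\,,\qquad\min\{aN,\,d^2/a\}\ge\psi/100\,.
	\end{equation}
	If $s\le N^{1/2}$, then $\psi=s^2\le N$ and $s>400$, and we take $a=1$ and $d=\lfloor s/5\rfloor\ge s/10$. Otherwise put $y\defeq s^{1/2}N^{-1/4}\in(1,\sqrt N)$. Then $\psi=yN$ and $s=y^2\sqrt N$, so $\sqrt N>400y$. Take $a=\lfloor y\rfloor$ and $d=\lfloor y\sqrt N/5\rfloor$. They satisfy $y/2\le a\le y$ and $2a\le y\sqrt N/10\le d\le N/5$, and \eqref{eq:params} follows.

	By \eqref{eq:params}, condition \eqref{eq:Ksmall} holds. Apply Lemma~\ref{lem:dom} to $m^{(k)}=\mu^{(k)}+\nu^{(k)}$. Let $\bar c$ be $-1$ on $(I\times J)\cup(J\times I)$ and zero elsewhere, and let $S\defeq I\times I$ and $U\defeq(-1,0)^S$. Every matrix in $\bar c+U$ has at most $a^2+4ad\le5ad\le s$ nonzero entries, so it belongs to $\calC_s^-$. By Lemma~\ref{lem:screen}, the assumption of Lemma~\ref{lem:twins} holds with $\calK=\{k:m^{(k)}(I)>m^{(k)}(J)\}$, which has fewer than $a^2=\abs{S}$ elements.
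\end{proof}

\subsection{Identifiability Below the Baseline from Total Costs Alone}\label{sec:upperA}

We now construct designs that cannot be screened.

\begin{theorem}\label{thm:upperA}
	For $1\le s\le N^2$ it holds that $\KA(\calC_s^-)\le C\min\{s^2,(Ns)^{2/3}\}\log N$.
\end{theorem}

Besides line probes, the designs use marginals of the following kind. Given a nonempty $R\subseteq\idn{N}$, a \emph{row test} on $R$ is a pair $(\mu,\nu)$ such that $\mu$ is supported in $R$ and
\begin{equation*}
	\mu_i\ge\frac1{2\abs{R}}\quad\text{for } i\in R\,,\qquad0<\nu_j\le\frac2N\quad\text{for } j\in\idn{N}\,.
\end{equation*}
\emph{Column tests} are defined symmetrically. These conditions hold near the uniform distributions on $R$ and $\idn{N}$. So any design made of line probes and tests can be chosen generic.

For a set $G$ of entries, the \emph{degree} of a line is the number of entries of $G$ on it. We write $\Gamma(j)\defeq\{i:(i,j)\in G\}$.

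\begin{lemma}[Isolated entries]\label{lem:isolate}
	Let $c\le0$ be supported in $G$, let $(i,j)\in G$, and suppose that row $i$ has degree at most $d$. Consider a row test on a set $R$ with $\abs{R}\le N/(4d)$ and $R\cap\Gamma(j)=\{i\}$. Then some OT plan is positive at $(i,j)$. If $c_{i,j}<0$, then every OT plan is.
\end{lemma}
\begin{proof}
	Let $\pi$ be an OT plan with $\pi_{i,j}=0$. The other entries of $G$ in row $i$ carry mass at most $2(d-1)/N$, whereas $\mu_i\ge2d/N$. So $\pi_{i,j'}>0$ for some $(i,j')\notin G$. Since $\nu_j>0$, also $\pi_{i',j}>0$ for some $i'\in R\setminus\{i\}$, and then $(i',j)\notin G$. The swap of these two entries puts mass on $(i,j)$ and changes the cost by $\eps(c_{i,j}+c_{i',j'})\le\eps c_{i,j}\le0$. Both claims follow.
\end{proof}

The sets $R$ will be random. The next lemma is a variant of the constructions of superimposed codes and selectors in group testing \cite{KS,DGV}.

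\begin{lemma}\label{lem:select}
	Let $1\le t\le d\le N/4$ and $L\ge512\,d^2\log(N)/t$, where $t,d,L$ are integers. There are nonempty sets $R_1,\dots,R_L\subseteq\idn{N}$ of size at most $N/(4d)$ with the following property. Let $1\le q\le d/t$, and let $I_p\subseteq J_p\subseteq\idn{N}$, $p\in\idn{q}$, where the $I_p$ are pairwise disjoint, $\abs{I_p}=t$ and $\abs{J_p}\le d$. Then for at least $Lqt/(32d)$ indices $\ell$ there are $p\in\idn{q}$ and $i\in I_p$ with $R_\ell\cap J_p=\{i\}$.
\end{lemma}
\begin{proof}
	Let $r\defeq\lfloor N/(4d)\rfloor\ge N/(8d)$. Independently for each $\ell$, let $R_\ell$ be the set of values of $r$ independent uniform draws from $\idn{N}$. Fix the sets $I_p,J_p$ and put $I\defeq\bigcup_pI_p$, so that $\abs{I}\le d$. For $i\in I_p$, consider the event that one draw equals $i$ and all other draws avoid $I\cup J_p$. These $qt$ events are disjoint, and each has probability at least
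	\begin{equation*}
		\frac rN\Bigl(1-\frac{2d}N\Bigr)^{r-1}\ge\frac r{2N}\ge\frac1{16d}\,.
	\end{equation*}
	So the number of suitable $\ell$ is binomial with mean at least $Lqt/(16d)$. By Chernoff's bound, it is below $Lqt/(32d)$ with probability at most $\exp(-Lqt/(128d))\le N^{-4dq}$. For each $q$ there are at most $N^{2dq}$ choices of the sets, and $\sum_{q\ge1}N^{-2dq}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upperA}]
	Put $n\defeq2s$. The minimum in the theorem is at least $s$, so by \eqref{eq:trivial} we may assume that
	\begin{equation}\label{eq:range}
		N\ge64\qquad\text{and}\qquad n\le N^2/512\,.
	\end{equation}
	In each of two cases we give a generic design. We then suppose that $c\ne c'$ in $\calC_s^-$ have the same total costs, and find more than $n$ revealing indices. This contradicts Lemma~\ref{lem:generic}~b). Degrees refer to $G\defeq\supp c\cup\supp c'$, which has at most $n$ entries, and we put $E\defeq\supp(c-c')\subseteq G$.

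	First let $s\le N^{1/2}$, so that $n\le N/4$. Take row tests on the sets of Lemma~\ref{lem:select} with $t=1$, $d=n$ and $L=\lceil512n^2\log N\rceil$. Pick $(i,j)\in E$ and apply that lemma with $q=1$, $I_1=\{i\}$ and $J_1=\Gamma(j)$. By Lemma~\ref{lem:isolate}, applied to $c$ and to $c'$, at least $L/(32n)>n$ tests are revealing.

	Now let $s>N^{1/2}$. Put $t\defeq\lceil(n^2/N)^{1/3}\rceil\le2(n^2/N)^{1/3}$ and $d\defeq\lceil n/t\rceil$. By \eqref{eq:range},
	\begin{equation*}
		t\le\sqrt n\le d\le2n/t\le2(nN)^{1/3}\le N/4\,.
	\end{equation*}
	Take $2t$ line probes for every line, and row tests on the sets of Lemma~\ref{lem:select} with $L=\lceil(64nd+512d^2\log N)/t\rceil$. The size of the design is at most $C(Nt+n^2t^{-2}\log N)$, which is of order at most $(Ns)^{2/3}\log N$.

	Apply Lemma~\ref{lem:generic}~a) to the probes of one line and the restriction of $c-c'$ to that line. It shows that a line which contains an entry of $E$ contains more than $2t$ of them. Thus $E$ occupies more than $2t$ columns, and one of them, say $j$, has degree at most $n/(2t)\le d$. At most $n/d\le t$ rows have degree larger than $d$. So there is a set $I_1$ of $t$ rows of degree at most $d$ with $I_1\times\{j\}\subseteq E$. By Lemma~\ref{lem:select} with $q=1$ and $J_1=\Gamma(j)$, and by Lemma~\ref{lem:isolate}, at least $Lt/(32d)\ge2n$ tests are revealing.
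\end{proof}

\subsection{Identifiability Below the Baseline from Total Costs and Optimal Transport Plans}\label{sec:upperD}

When the plans are observed too, the bound of Theorem~\ref{thm:lower} is attained up to a logarithm.

\begin{theorem}\label{thm:upperD}
	For $1\le s\le N^2$ it holds that $\KD(\calC_s^-)\le C\,\psi(N,s)\log N$.
\end{theorem}

In the previous proof, every difference of two costs had to be exposed by more than $2s$ observations. With common plans the equations are linear in $c-c'$, so a set $E$ of entries only has to be met $\abs{E}$ times. We achieve this with tests on all dyadic scales, and we charge each entry to the scale given by the larger degree of its two lines.

\begin{proof}
	For $s\le N^{1/2}$ the claim follows from Theorem~\ref{thm:upperA}. Let $s>N^{1/2}$ and $n\defeq2s$. As $\psi(N,s)\ge s$, we may again assume \eqref{eq:range}.

	\emph{Step 1: the design.} Put
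	\begin{equation*}
		t\defeq\bigl\lceil\max\{8n/N,\;n^{1/2}N^{-1/4}\}\bigr\rceil\,.
	\end{equation*}
	The maximum lies between $1$ and $\sqrt n/2$, so $t\le\sqrt n$. Let $d_h\defeq2^h\lfloor\sqrt n\rfloor$, and let $H\ge0$ be minimal with $d_H\ge n/t$. Since $d_0\le n/t$, we have
	\begin{equation*}
		t\le d_0\le d_H<2n/t\le N/4\,,
	\end{equation*}
	and in particular $H+1\le\log_2N$. Take $2t$ line probes for every line. For each \emph{level} $h\in\{0,\dots,H\}$, take a row test and a column test on each set given by Lemma~\ref{lem:select} with parameters $t$, $d_h$ and
	\begin{equation*}
		L_h\defeq64n+\lceil512\,d_h^2\log(N)/t\rceil\,.
	\end{equation*}
	Choose the design generic. As $\sum_hd_h^2\le2d_H^2\le8n^2/t^2$, its size is at most
	\begin{equation*}
		C\bigl(Nt+(n+n^2/t^3)\log N\bigr)\,.
	\end{equation*}
	Here $Nt\le16n+2N^{3/4}n^{1/2}$ and $n^2/t^3\le N^{3/4}n^{1/2}$, so the size is as claimed.

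	\emph{Step 2: reduction to a count.} Suppose that $c,c'\in\calC_s^-$ have the same total cost and a common OT plan for every $k$. The common OT plans form a face of $\Pi(\mu^{(k)},\nu^{(k)})$, so they include an extreme point $u^{(k)}$. Then $\inner{c-c'}{u^{(k)}}=0$, and $u^{(k)}$ is also optimal for $c+c'$. The latter cost is strictly negative on $G\defeq\supp c\cup\supp c'$ and zero elsewhere, and $\abs{G}\le n$. By Lemma~\ref{lem:generic}~a), we obtain $c=c'$ once we show that every $E\subseteq G$ is met by $u^{(k)}$ for at least $\abs{E}$ indices $k$.

	\emph{Step 3: splitting $E$.} Let $E\subseteq G$ occupy $v$ lines, counting both rows and columns. The line probes contribute $2tv$ plans that meet $E$. Call a line \emph{heavy} if its degree in $G$ exceeds $d_H$. There are at most $n/d_H\le t$ heavy rows and at most $t$ heavy columns. Hence at most $tv$ entries of $E$ lie on a heavy line.

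	The level of any other line is the least $h$ for which its degree is at most $d_h$. Assign each remaining entry of $E$ to the one of its two lines with the larger degree, breaking ties arbitrarily. Let $E_h$ be the set of entries assigned to columns of level $h$, and let $v_h$ be the number of columns that $E_h$ occupies. Define $E'_h$ and $v'_h$ in the same way for rows. Then
	\begin{equation}\label{eq:split}
		\sum_h(\abs{E_h}+\abs{E'_h})\ge\abs{E}-tv\,,\qquad\sum_h(v_h+v'_h)\le v\,.
	\end{equation}

	\emph{Step 4: one level.} We claim that at least $\abs{E_h}-tv_h$ row tests of level $h$ have a plan $u^{(k)}$ that meets $E_h$.

	Both lines through an entry of $E_h$ have degree at most $d_h$. Moreover, a row contains at most $2n/d_h$ entries of $E_h$. For $h=0$ this follows from $d_0\le n/d_0$. For $h\ge1$ it holds because at most $n/d_{h-1}=2n/d_h$ columns have level $h$.

	Choose a maximal family of pairwise disjoint sets $I_1,\dots,I_q$ of $t$ rows each such that $I_p\times\{j_p\}\subseteq E_h$ for some columns $j_p$, which need not be distinct. By maximality, every column has fewer than $t$ entries of $E_h$ outside these $qt$ rows. Therefore
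	\begin{equation}\label{eq:greedy}
		\abs{E_h}-tv_h\le2nqt/d_h\,.
	\end{equation}
	If $q=0$, the claim follows. Otherwise apply Lemma~\ref{lem:select} to the first $q'\defeq\min\{q,\lfloor d_h/t\rfloor\}$ of the sets $I_p$, with $J_p=\Gamma(j_p)$. By Lemma~\ref{lem:isolate} for the cost $c+c'$, the number of row tests of level $h$ whose plan meets $E_h$ is at least
	\begin{equation*}
		\frac{L_hq't}{32d_h}\ge\frac{2nq't}{d_h}\,.
	\end{equation*}
	If $q'=q$, the claim follows from \eqref{eq:greedy}. If $q'<q$, then $q't\ge d_h/2$, and the number is at least $n\ge\abs{E_h}$.

	\emph{Step 5: conclusion.} By symmetry, at least $\abs{E'_h}-tv'_h$ column tests of level $h$ have a plan that meets $E'_h$. Adding up the line probes and the tests of all levels, and using \eqref{eq:split}, we find at least
	\begin{equation*}
		2tv+(\abs{E}-tv)-tv=\abs{E}
	\end{equation*}
	indices $k$ for which $u^{(k)}$ meets $E$.
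\end{proof}

\begin{remark}[What remains open]
	We have not determined the order of $\KA(\calC_s^-)$ for $N^{1/2}\ll s\ll N^2$, nor the leading constant of $\KD(\calC_s)$. The designs of this section give uniqueness, and we make no claim about efficient reconstruction from them. Adaptively chosen marginals are not covered.
\end{remark}

\section{Statistical Application: The Restricted Eigenvalue Property}\label{sec:stat}

In the model of \cite[Section~3]{GGM} one observes OT plans $\pi^{(k)}$ and noisy total costs $\inner{c}{\pi^{(k)}}+\eps^{(k)}$, where the law of the noise does not depend on $c$. The plans have the restricted eigenvalue property over a set $S$ with parameter $\kappa>0$ if
\begin{equation}\label{eq:rep}\tag{REP}
	\frac1K\sum_{k=1}^K\inner{x}{\pi^{(k)}}^2\ge\kappa\norm{x}_2^2\qquad\text{whenever }\norm{x_{S^c}}_1\le3\norm{x_S}_1\,,
\end{equation}
where the norms of $x\in\R^{N\times N}$ are taken entrywise. The LASSO bound \cite[Theorem~3.3]{GGM} assumes \eqref{eq:rep} over $S(c)$. We determine, up to a logarithm, the size at which a design can guarantee this assumption on $\calC_s$.

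\begin{theorem}\label{thm:rep}
	Let $1\le s\le N^2$.
	\begin{enumerate}[a)]
		\item For every design with $K<N\sqrt s/4$ there is $c\in\calC_s^+$ such that \eqref{eq:rep} over $S(c)$ fails for all $\kappa>0$ and all choices of OT plans. Moreover, for every estimator $\hat c$, the supremum of $\mathbb{E}\norm{\hat c-c}_2$ over $c\in\calC_s^+$ and its OT plans is infinite. The same holds for $\calC_s^-$ if $K<\psi(N,s)/400$.
		\item There are a design with $K\le CN\sqrt s\,\log(eN/\sqrt s)$ and a number $\kappa=\kappa(N,s)>0$ such that, for every cost matrix, the OT plans satisfy \eqref{eq:rep} over every $S$ with $\abs{S}\le s$.
	\end{enumerate}
\end{theorem}

Part~b) uses the theorem of Kashin and of Garnaev and Gluskin \cite{Kashin,GG}, see also \cite[Chapter~10]{FR}: there is an absolute constant $C_0\ge1$ such that for all integers $1\le t<N$, some subspace $V\subseteq\R^N$ of codimension at most $t$ satisfies
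\begin{equation}\label{eq:kgg}
	\norm{y}_2^2\le C_0\,\frac{\log(eN/t)}{t}\,\norm{y}_1^2\qquad\text{for all }y\in V\,.
\end{equation}
That such inequalities pass to tensor products is known \cite[Proposition~1]{IS}, and we repeat the short argument.

\begin{proof}
	a) Let $c,c'$ be twins as in Theorem~\ref{thm:general}~a) or Theorem~\ref{thm:lower}. Then $x=c-c'\ne0$ is supported in $S(c)$ and is orthogonal to every OT plan for $c$ at the marginals of the design. This contradicts \eqref{eq:rep}. For $\lambda>0$, the matrices $\lambda c$ and $\lambda c'$ are twins in the same class, and with the same plans they produce data with the same law. So for one of them the expected error is at least $\lambda\norm{x}_2/2$. Now let $\lambda\to\infty$.

	b) Let $t\defeq\lceil8C_0\sqrt s\log(eN/\sqrt s)\rceil\ge\sqrt s$ and $\rho\defeq(8\sqrt s)^{-1/2}$. Take $V$ as in \eqref{eq:kgg} if $t<N$, and $V=\{0\}$ otherwise. In both cases $V$ has codimension at most $t$, and $\norm{y}_2\le\rho\norm{y}_1$ on $V$. The span of $V^\perp$ and the uniform distribution contains a strictly positive vector. Hence it has a basis of at most $t+1$ strictly positive probability vectors. For each such vector $p$ and each $i\in\idn{N}$, take the line probes $(\delta_i,p)$ and $(p,\delta_i)$. Then $K\le2N(t+1)$, and the plans do not depend on the cost.

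	Suppose that $x$ is orthogonal to all plans. Then all rows and columns of $x$ lie in $V$. Using first the columns, then Minkowski's inequality and then the rows, we get
	\begin{equation*}
		\norm{x}_2\le\rho\Bigl(\sum_j\Bigl(\sum_i\abs{x_{i,j}}\Bigr)^2\Bigr)^{1/2}\le\rho\sum_i\Bigl(\sum_jx_{i,j}^2\Bigr)^{1/2}\le\rho^2\norm{x}_1=\frac{\norm{x}_1}{8\sqrt s}\,.
	\end{equation*}
	Thus the left-hand side of \eqref{eq:rep} has no zero on the compact set $\{x:\norm{x}_2=1,\ \norm{x}_1\le4\sqrt s\}$. Let $\kappa>0$ be its minimum there. If $\abs{S}\le s$ and $\norm{x_{S^c}}_1\le3\norm{x_S}_1$, then $\norm{x}_1\le4\norm{x_S}_1\le4\sqrt s\norm{x}_2$, and \eqref{eq:rep} follows by homogeneity.
\end{proof}

\begin{remark}[Size of the parameter]
	We have not optimized $\kappa$, but it must depend on $N$. Every transport plan satisfies $\pi_{i,j}^2\le\mu_i\nu_j$. For any design, some entry $(i,j)$ has $\frac1K\sum_k\mu^{(k)}_i\nu^{(k)}_j\le N^{-2}$. Taking $x=e^{i,j}$ in \eqref{eq:rep} shows that $\kappa\le N^{-2}$ whenever $(i,j)\in S$, however large $K$ is.
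\end{remark}

\end{document}
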